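\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp lower bounds for condition numbers\\ in convex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bianchi, Miglierina, Molho and Pini defined condition numbers for problems with $m$ convex $C^{1,1}$ objectives on a ball, whose weakly efficient solutions are interior. They showed that these numbers are finite when all the objectives are strongly convex. We study the converse in the same setting: must a well--conditioned problem have a well--conditioned weighted sum? For two objectives it must, with no loss in the constant. For three or more it need not: there is a problem in the plane with global condition number at most $2$ all of whose weighted sums have infinite condition number. The converse is restored in two cases, and in both we determine the loss. If the pointwise condition numbers are bounded over all tilts and all interior solutions, the average objective is strongly convex and the loss is a factor $m$, which is optimal for every $m\ge3$. If the objectives are quadratic, the worst loss over all dimensions is $(2+o(1))\ln m$.
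\end{abstract}

\begin{quote}
\small\textbf{Key words.} Condition number; multiobjective optimization; strong convexity; weighted sum scalarization; semidefinite relaxation.

\textbf{Mathematics subject classification.} 49K40, 90C29, 90C31
\end{quote}

\section{Introduction}

The condition number of a scalar minimization problem, in the sense of Zolezzi \cite{Zol}, is the Lipschitz modulus of the minimizer under linear (tilt) perturbations of the objective. For a convex $C^{1,1}$ function with interior minimizers it is finite exactly when the function is strongly convex near its minimizer. More general results of this kind can be found in \cite{PR,AG}.

Bianchi, Miglierina, Molho and Pini \cite{BMMP} extended this notion to $m$ convex $C^{1,1}$ objectives $f=(f_1,\dots,f_m)$ on a ball. They applied the same tilt to every objective and measured the displacement of the weakly efficient set. This gives a pointwise condition number $c(\bar x,f)$ and a global one $c^*(f)$, for which they proved distance theorems of Eckart--Young type. On the size of $c^*(f)$ they proved two facts. It is positive (Proposition 4.3 there), and it is finite if every $f_i$ is strongly convex (Proposition 4.6, derived from \cite{LKLY}). They also showed that strict convexity is not enough (Example 3.7).

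The purpose of this paper is to find how far these two facts can be improved, that is, how much strong convexity a small condition number requires. The natural comparison is with the weighted sums $f_\lambda=\sum_i\lambda_if_i$, where $\lambda$ lies in the unit simplex. They receive the same tilt as $f$, and their minimizers make up the weakly efficient set. We therefore look for the best constant $C$ in the lower bound
\begin{equation}\label{question}
c^*(f)\ \ge\ \frac1C\,\inf_\lambda c^*(f_\lambda).
\end{equation}
As in \cite{BMMP}, we assume throughout that the weakly efficient solutions of the unperturbed problem are interior to the ball.

For $m=2$ the bound holds with $C=1$. For $m\ge3$ there is no such bound, already in the plane: one can have $c^*(f)\le2$ while $c^*(f_\lambda)=+\infty$ for every $\lambda$ (Theorem \ref{thm:general}). So the theory of \cite{BMMP} covers problems to which the scalar theory does not apply, whatever weights are chosen.

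A converse does hold if $c^*$ is replaced by the supremum $\hat c$ of the pointwise condition numbers over all tilts and all interior solutions. We prove that $f_1+\dots+f_m$ is strongly convex with modulus $1/\hat c(f)$. The best constant in the analogue of \eqref{question} is then exactly $m$ for every $m\ge3$ (Theorem \ref{thm:uniform}).

Our main result concerns quadratic objectives. The best constant $G(m)$ in \eqref{question} that is valid in all dimensions satisfies, for large $m$,
\[
2\ln m-10\ln\ln m\ \le\ G(m)\ \le\ 2\ln m+2
\]
(Theorem \ref{thm:quadratic}). The examples behind the lower estimate use many variables. Their number has to grow with $m$, since in $\R^n$ the loss is at most $n$.

The logarithm comes from the gap of the semidefinite relaxation for maximizing a quadratic form over $m$ concentric ellipsoids. Nemirovski, Roos and Terlaky \cite{NRT} proved that this gap has order $\ln m$. Lemma \ref{lem:gap} is a standard Gaussian version of their estimates, and we claim no novelty for it. The new step is to show that this gap bounds the loss in \eqref{question}, and that every instance of it is realized by a quadratic multiobjective problem with a few more objectives.

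Strong convexity of all the objectives is also the hypothesis in later work on the topology of Pareto sets \cite{HHIKT} and on error bounds \cite{TFY}, and the Hessians of the individual objectives are used to describe the conditioning of quadratic test problems \cite{TABH}. We are not aware of earlier bounds of the form \eqref{question}.

Section 2 recalls the definitions and gives two second order conditions. Sections 3, 4 and 5 treat general objectives, arbitrary tilts and quadratic objectives, respectively. Section 6 contains some final remarks.

\section{Notations and preliminaries}

Norms are Euclidean, $B(x,r)$ is the closed ball, $\Pi_Z$ is the projection onto a closed convex set $Z$, and $d_H$ is the Hausdorff distance. The unit simplex of $\R^m$ is $\Delta_m$, and its vertices are $e_1,\dots,e_m$. For functions, vectors or matrices $a_1,\dots,a_m$ we write $a_\lambda=\sum_i\lambda_ia_i$.

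For a convex function $\varphi$ on $B(0,r)$, let $\mu(\varphi)$ be the largest $\mu\ge0$ such that $\varphi-\frac\mu2\|\cdot\|^2$ is convex. For a symmetric matrix $A$, let $\mu(A)$ be its least eigenvalue. We will use the following fact, which is proved by mollification. If $\varphi$ is $C^{1,1}$ and $\mu(\nabla^2\varphi)\ge\sigma$ almost everywhere in a ball, then $\varphi-\frac\sigma2\|\cdot\|^2$ is convex in that ball.

\subsection{Parametric problems and condition numbers}

Let $f:B(0,r)\subset\R^n\to\R^m$ have convex components with Lipschitz continuous gradients. For $p\in\R^n$, let $f^p$ have components $f_i-\ip p\cdot$, and let $WE_f(p)$ be the set of weakly efficient points of $f^p$ on $B(0,r)$. By convexity,
\begin{equation}\label{union}
WE_f(p)=\bigcup_{\lambda\in\Delta_m}\operatorname*{argmin}_{B(0,r)}\,\bigl(f_\lambda-\ip p\cdot\bigr).
\end{equation}
In particular, an interior point $x$ belongs to $WE_f(p)$ if and only if $p$ belongs to $H_f(x)=\{\nabla f_\lambda(x):\lambda\in\Delta_m\}$. The map $WE_f$ is upper semicontinuous and has compact values.

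We call $f$ \emph{admissible} if, in addition, $WE_f(0)\subset\operatorname{int}B(0,r)$. Every $f_\lambda$ is then admissible too.

\begin{defn}[\cite{BMMP}]
The \emph{pointwise condition number} $c(\bar x,f)$ at $\bar x\in WE_f(0)$ is the infimum of the $k\ge 0$ such that $d(x,WE_f(q))\le k\|p-q\|$ for all $p,q$ near $0$ and all $x\in WE_f(p)$ near $\bar x$. The \emph{global condition number} is
\[
c^*(f)=\limsup_{p,q\to0,\ p\ne q}\frac{d_H(WE_f(p),WE_f(q))}{\|p-q\|}.
\]
\end{defn}

For $m=1$, and unique minimizers, $c^*$ is the condition number of \cite{Zol}. Covering $WE_f(0)$ by finitely many neighborhoods and using upper semicontinuity, as in the proof of \cite[Proposition 4.2]{BMMP}, gives
\begin{equation}\label{localglobal}
c^*(f)=\sup\{c(\bar x,f):\bar x\in WE_f(0)\}.
\end{equation}
We also need a version that takes every tilt into account.

\begin{defn}
The \emph{uniform condition number} of $f$ is
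\[
\hat c(f)=\sup\{c(x,f^p):x\in\operatorname{int}B(0,r),\ p\in H_f(x)\}.
\]
\end{defn}

If $\sigma=\min_i\mu(f_i)>0$, each minimizer in \eqref{union} is a $1/\sigma$--Lipschitz function of $p$. Hence, for admissible $f$,
\begin{equation}\label{sufficient}
c^*(f)\le\hat c(f)\le\frac1{\min_i\mu(f_i)},
\end{equation}
which is the sufficient condition of \cite{BMMP} in quantitative form.

\subsection{Second order conditions}

For an interior point $x$ and $u\in\R^n$, let $\Delta(x,u)$ be the set of $\lambda\in\Delta_m$ that maximize $\ip{\nabla f_\lambda(x)}u$. It consists of the weights supported on the set $I(x,u)$ of indices that maximize $\ip{\nabla f_i(x)}u$.

The first lemma is an instance of the coderivative criterion for metric regularity (see \cite{DR}). We include a direct proof.

\begin{lem}\label{lem:suff}
Let $f$ be $C^2$ near an interior point $\bar x$, let $\bar p\in H_f(\bar x)$, and let $\sigma>0$. Suppose that $\|\nabla^2f_\lambda(\bar x)u\|\ge\sigma\|u\|$ whenever $\lambda\in\Delta(\bar x,u)$ and $\nabla f_\lambda(\bar x)=\bar p$. Then $c(\bar x,f^{\bar p})\le1/\sigma$.
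\end{lem}

\begin{proof}
Fix $0<\sigma'<\sigma$. Let $p,q$ be near $\bar p$ and let $x\in WE_f(p)$ be near $\bar x$. Let $(y,\lambda)$ minimize
\[
\|q-\nabla f_\lambda(y)\|+\sigma'\|y-x\|
\]
over $B(0,r)\times\Delta_m$. The minimum is at most $\|p-q\|$. So $y$ is near $\bar x$ and $\nabla f_\lambda(y)$ is near $\bar p$.

Suppose that $q\ne\nabla f_\lambda(y)$, and let $u$ be the unit vector in the direction of $q-\nabla f_\lambda(y)$. Optimality in $y$ gives $\|\nabla^2f_\lambda(y)u\|\le\sigma'$, and optimality in $\lambda$ gives $\lambda\in\Delta(y,u)$. If this happened along a sequence $(x,p,q)\to(\bar x,\bar p,\bar p)$, a cluster point of $(\lambda,u)$ would contradict the hypothesis.

Hence, for $(x,p,q)$ close enough to $(\bar x,\bar p,\bar p)$, we have $y\in WE_f(q)$ and $\|y-x\|\le\|p-q\|/\sigma'$.
\end{proof}

The converse holds almost everywhere, even if $f$ is only $C^{1,1}$ and the weights are not unique.

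\begin{lem}\label{lem:nec}
Almost every interior point $x$ has the following property. The Hessians $A_i=\nabla^2f_i(x)$ exist, and if $u\in\R^n$, $\lambda\in\Delta(x,u)$, $p=\nabla f_\lambda(x)$ and $c(x,f^p)<k<+\infty$, then $\|u\|\le k\|A_\lambda u\|$.
\end{lem}

\begin{proof}
For $I\subset\{1,\dots,m\}$, let $M_I(y)$ be the matrix with columns $(\nabla f_i(y),1)$, $i\in I$. By the theorems of Rademacher and Lebesgue, almost every $x$ has two properties. All the gradients are differentiable at $x$, and $x$ is a density point of $\{y:\operatorname{rank}M_I(y)=\operatorname{rank}M_I(x)\}$ for every $I$. Fix such an $x$, and let $u\ne0$, $\lambda$, $p$, $k$ be as in the statement. The matrices $A_i$ are symmetric and positive semidefinite.

For small $t>0$ there are $x_t$ and $\lambda^t\in\Delta_m$ with $\|x_t-x\|\le kt\|u\|$ and $\nabla f_{\lambda^t}(x_t)=p+tu$. Since $\ip{\nabla f_{\lambda^t}(x)}u\le\ip pu$, we have
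\[
t\|u\|^2\le\ip{\nabla f_{\lambda^t}(x_t)-\nabla f_{\lambda^t}(x)}u=\ip{A_{\lambda^t}u}{x_t-x}+o(t).
\]
A cluster point $\lambda'$ of $\lambda^t$ therefore satisfies $\|u\|\le k\|A_{\lambda'}u\|$ and $\nabla f_{\lambda'}(x)=p$. In particular $\lambda'\in\Delta(x,u)$.

It remains to show that $A_{\lambda'}u=A_\lambda u$. Put $I=I(x,u)$, $M=M_I$, $\delta=\lambda-\lambda'$ and $w=(u,-\ip pu)$. Then $M(x)\delta=0$ and $w^TM(x)=0$. Let $y\to x$ with $\operatorname{rank}M(y)=\operatorname{rank}M(x)$. The kernels of $M(y)$ converge to that of $M(x)$, so there are $\delta(y)\in\ker M(y)$ with $\delta(y)\to\delta$. Thus
\[
0=w^T(M(y)-M(x))\delta(y)=\ip{A_\lambda u-A_{\lambda'}u}{y-x}+o(\|y-x\|).
\]
Since $x$ is a density point, $(y-x)/\|y-x\|$ can be made to converge to any unit vector. The equality follows.
\end{proof}

\section{Lower bounds: general objectives}

With two objectives, strong convexity near the individual minimizers is necessary.

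\begin{prop}\label{prop:two}
Let $f=(f_1,f_2)$ be admissible. Then $c^*(f_i)\le c^*(f)$ and $\mu(f_i)\ge1/\hat c(f)$ for $i=1,2$.
\end{prop}

\begin{proof}
For all $x$ and $u$, the vertex $e_i$ belongs to $\Delta(x,u)$ or to $\Delta(x,-u)$. By Lemma \ref{lem:nec}, for almost every $x$ and every $k$,
\begin{equation}\label{vertex}
c(x,f^{\nabla f_i(x)})<k\quad\Longrightarrow\quad\mu(\nabla^2f_i(x))\ge1/k.
\end{equation}
This proves the second inequality.

Now let $c^*(f)<k<+\infty$. Then $c(x,f^p)<k$ for all small $p$ and all $x\in WE_f(p)$. A minimizer $\bar x$ of $f_i$ is interior, so $\nabla f_i(\bar x)=0$. By \eqref{vertex}, $f_i$ is strongly convex with modulus $1/k$ on a ball around $\bar x$. Hence $\bar x$ is the only minimizer of $f_i$. For small $p$ the minimizers of $f_i^p$ lie in that ball, so they are unique and $k$--Lipschitz in $p$.
\end{proof}

With three objectives the situation changes. Let $m\ge3$, and let $b_1,\dots,b_m$ be the vertices of a regular polygon $P$ inscribed in the unit circle of $\R^2$. For a nonempty compact convex set $Z\subset\R^2$ and $r\ge2+\max_{z\in Z}\|z\|$, define on $B(0,r)$
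\begin{equation}\label{polygon}
f_i(x)=\tfrac12d(x,Z)^2-\ip{b_i}x,\qquad i=1,\dots,m.
\end{equation}
These functions are convex, and their gradients $x-\Pi_Z(x)-b_i$ are $1$--Lipschitz.

Let $Z(y)$ be the set of maximizers of $\ip y\cdot$ on $Z$. Then $x-\Pi_Z(x)=y$ if and only if $x\in y+Z(y)$. So for $\|p\|<1/2$,
\begin{equation}\label{argminZ}
\operatorname*{argmin}_{B(0,r)}f_\lambda^p=y+Z(y),\qquad\text{where }y=b_\lambda+p,
\end{equation}
and $f$ is admissible. Its condition number is bounded independently of $Z$.

\begin{lem}\label{lem:polygon}
The function \eqref{polygon} satisfies $c^*(f)\le1/\cos(\pi/m)\le2$.
\end{lem}

\begin{proof}
Let $\rho=\cos(\pi/m)$ be the inradius of $P$, and let $\|p\|,\|q\|\le\eta<1/2$ with $p\ne q$. A point of $WE_f(p)$ has the form $y+z$ with $y\in P+p$ and $z\in Z(y)$. Put $t=(\rho-\eta)/(\rho-\eta+\|p-q\|)$. Then
\[
ty=t(y-p+q)+(1-t)(\rho-\eta)\frac{p-q}{\|p-q\|}\in P+q,
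\]
because $P+q$ is convex and contains $B(0,\rho-\eta)$. Since $Z(ty)=Z(y)$, the point $ty+z$ belongs to $WE_f(q)$. Its distance from $y+z$ is at most $(1+\eta)\|p-q\|/(\rho-\eta)$. Exchange $p$ and $q$, and let $\eta\to0$.
\end{proof}

\begin{thm}\label{thm:general}
If $m=2$, every admissible $f$ satisfies $\inf_\lambda c^*(f_\lambda)\le c^*(f)$. For every $m\ge3$ there is an admissible $f$ in two variables, with $1$--Lipschitz gradients, such that
\[
c^*(f)\le2\qquad\text{and}\qquad c^*(f_\lambda)=+\infty\quad\text{for every }\lambda\in\Delta_m.
\]
\end{thm}

\begin{proof}
The first statement follows from Proposition \ref{prop:two}. For the second, let $(a_k)_{k\ge1}$ be dense in the unit circle, and take in \eqref{polygon} the Minkowski sum of segments
\[
Z=\sum_{k\ge1}2^{-k}[-a_k,a_k].
\]
By Lemma \ref{lem:polygon}, $c^*(f)\le2$.

Fix $\lambda$. There are arbitrarily small $p$ such that $y=b_\lambda+p$ is orthogonal to some $a_k$. Then $Z(y)$ contains a translate of $2^{-k}[-a_k,a_k]$. If $t>0$, $z\in Z(y)$ and $z'\in Z(y+ta_k)$, adding the two optimality inequalities gives $\ip{a_k}{z'}\ge\ip{a_k}z$. By \eqref{argminZ}, the solution sets of $f_\lambda$ for the tilts $p$ and $p+ta_k$ are at Hausdorff distance at least $2^{1-k}$, however small $t$ is. Hence $c^*(f_\lambda)=+\infty$.
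\end{proof}

\begin{rem}
Smoothness and strong convexity do not restore \eqref{question}. Take $Z=B(0,R)$ with $R\ge1$. Replace $\frac12d(x,Z)^2$ by $\omega(\|x\|)$, where $\omega$ is $C^\infty$, $\omega''>0$, $\omega'(t)=t/(8R)$ for $t\le R$, and $\omega'(t)=t-R$ for $t\ge R+\frac14$. The new objectives are $C^\infty$ and strongly convex.

The gradients of the two radial functions agree outside $B(0,R+\frac14)$, and both map that ball into $B(0,\frac14)$. So $WE_f(p)$ is unchanged for $\|p\|<\frac14$, and $c^*(f)\le2$.

At the minimizer $x$ of $f_\lambda$ we have $\omega'(\|x\|)\le1$. The Hessian there has the eigenvalue $\omega'(\|x\|)/\|x\|$ (read as $1/(8R)$ if $x=0$), which is at most $1/R$. Hence $c^*(f_\lambda)\ge R$ for every $\lambda$.
\end{rem}

\section{Lower bounds: arbitrary tilts}

In the preceding examples the flat directions of the objectives are invisible for small tilts. We now show that they cannot be invisible for all tilts.

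\begin{prop}\label{prop:sum}
If $f$ is admissible and $\hat c(f)<+\infty$, then $f_1+\dots+f_m$ is strongly convex, and $\mu(f_1+\dots+f_m)\ge1/\hat c(f)$.
\end{prop}

\begin{proof}
Let $k>\hat c(f)$, let $x$ be as in Lemma \ref{lem:nec}, and let $\|v\|=1$. Put $D=B(0,2k)$, and let $D'$ be a ball containing all the vectors $A_\lambda u$ with $u\in D$ and $\lambda\in\Delta_m$. The map
\[
(u,w)\mapsto\{\Pi_D(u+v-w)\}\times\{A_\lambda u:\lambda\in\Delta(x,u)\}
\]
from $D\times D'$ to itself has closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. This gives $u\in D$ and $\lambda\in\Delta(x,u)$ with
\[
v=A_\lambda u+\tau u,
\]
where $\tau\ge0$, and $\tau=0$ unless $\|u\|=2k$.

Since $\ip{A_\lambda u}u\ge0$, we have $\|A_\lambda u\|\le1$. Lemma \ref{lem:nec} then gives $\|u\|\le k$, so $\tau=0$ and $A_\lambda u=v$. By the Cauchy--Schwarz inequality for the form $A_\lambda$,
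\[
1=\ip{A_\lambda u}v^2\le\ip{A_\lambda u}u\,\ip{A_\lambda v}v\le k\sum_i\ip{A_iv}v.
\]
Thus the least eigenvalue of the Hessian of $\sum_if_i$ is at least $1/k$ almost everywhere.
\end{proof}

For $m=1$, this proposition and \eqref{sufficient} give
\begin{equation}\label{scalar}
\hat c(\varphi)=1/\mu(\varphi)
\end{equation}
for every admissible scalar function $\varphi$.

To show that Proposition \ref{prop:sum} is optimal, we need a well--conditioned configuration in which only one objective is appreciably curved in a given direction.

\begin{example}\label{ex:jet}
Let $m\ge3$ and $0<\delta<1$. In $\R^2$ put
\[
g_1=(0,1),\qquad g_2=(0,-1),\qquad g_3=(\delta,0),
\]
\[
A_1=I,\qquad A_2=\delta^{-3/2}w_2w_2^T,\qquad A_3=\delta^{-3/2}w_3w_3^T,
\]
where $w_2=(\delta/2,1)$ and $w_3=(-2\delta,1)$. For $i>3$ let $(g_i,A_i)=(g_3,A_3)$. The upper left entry of $A_1$ is $1$, and that of every other $A_i$ is at most $4\sqrt\delta$. We claim that
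\begin{equation}\label{jet}
\|A_\lambda u\|\ge(1+9\delta)^{-1/2}\quad\text{if $\|u\|=1$ and $\lambda\in\Delta_m$ maximizes }\ip{g_\lambda}u.
\end{equation}

Let $u=(s,t)$. If the index $2$ is maximizing, then $t\le0$ and $\delta s\le|t|$. For $s\ge0$ this gives $\ip{w_2}u\le-|t|/2$ and $|t|\ge\delta/\sqrt2$. For $s<0$ it gives $\ip{w_2}u\le-\delta(|s|+|t|)/2$. In both cases $\ip{w_2}u\le-\delta/3$. If the index $3$ is maximizing, then $|t|\le\delta s$, so $\ip{w_3}u\le-\delta s\le-\delta/3$.

Hence, for every maximizing index $i\ne1$, the second coordinate of $A_iu$ is at most $-1/(3\sqrt\delta)$. The claim is clear if $\lambda_1=1$. Otherwise $A_\lambda u=\lambda_1u+(1-\lambda_1)w$ with $\|w\|\ge1/(3\sqrt\delta)$ and $\ip wu\ge0$. Therefore
\[
\|A_\lambda u\|^2\ge\lambda_1^2+\frac{(1-\lambda_1)^2}{9\delta}\ge\frac1{1+9\delta}.
\]
\end{example}

\begin{thm}\label{thm:uniform}
Let $\bar\lambda=(1/m,\dots,1/m)$.
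\begin{itemize}
\item[i)] Every admissible $f$ satisfies $\hat c(f_{\bar\lambda})\le m\,\hat c(f)$.
\item[ii)] If $m=2$, every admissible $f$ satisfies $\hat c(f)=\max\{\hat c(f_1),\hat c(f_2)\}$.
\item[iii)] If $m\ge3$ and $\theta<m$, there is an admissible $C^\infty$ function $f$ in two variables such that $\hat c(f)<+\infty$ and $\hat c(f_\lambda)\ge\theta\,\hat c(f)$ for every $\lambda\in\Delta_m$.
\end{itemize}
\end{thm}

\begin{proof}
Statements i) and ii) follow from Propositions \ref{prop:sum} and \ref{prop:two}, together with \eqref{sufficient} and \eqref{scalar}. For iii) we glue together $m$ copies of Example \ref{ex:jet}, in which the objectives take turns in the role of the first one.

\emph{Step 1.} Fix $0<\varepsilon<1/2$. Choose $\delta$ with $4\sqrt\delta\le\varepsilon$ and $(1+9\delta)^{-1/2}>1-\varepsilon$, and put $q_i(y)=\ip{g_i}y+\frac12\ip{A_iy}y$. By \eqref{jet} and compactness, there is $\rho\in(0,1)$ such that
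\begin{equation}\label{jet2}
\|A_\lambda u\|\ge1-\varepsilon\quad\text{if $\|y\|\le\rho$, $\|u\|=1$ and $\lambda$ maximizes }\ip{\nabla q_\lambda(y)}u.
\end{equation}
For $j=1,\dots,m$ let $x_j=(4j,0)$, and let $\pi_j$ be the permutation that exchanges $1$ and $j$. Let $\chi$ be a $C^\infty$ function equal to $1$ on $B(0,1)$ and supported in the interior of $B(0,2)$. Put
\[
k_i(x)=\sum_j\chi(x-x_j)\,q_{\pi_j(i)}(x-x_j),
\]
and choose $T\ge1$ such that $\mu(\nabla^2k_i)\ge1-T$ everywhere, for all $i$.

\emph{Step 2.} Let $\beta_0:\R\to[0,1]$ be $C^\infty$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,+\infty)$. Put $\beta(y)=\beta_0(\eta\ln(\|y\|/\rho))$, with $\beta(0)=1$. Then $\|y\|\,\|\nabla\beta\|+\|y\|^2\|\nabla^2\beta\|=O(\eta)$ uniformly in $y$. So, for small $\eta>0$, the Hessian of $\frac12\|y\|^2\beta(y)$ differs from $\beta(y)I$ by at most $\varepsilon/T$ in norm. Define
\[
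f_i(x)=k_i(x)+\frac{T+\varepsilon}2\|x\|^2-\frac T2\sum_j\|x-x_j\|^2\beta(x-x_j).
\]

Outside the balls $B(x_j,\rho)$ we have $\mu(\nabla^2f_i)\ge1$. On $B(x_j,\rho)$ we have
\[
\nabla^2f_i(x)=A_{\pi_j(i)}+t(x)I+E(x),\qquad t(x)\ge\varepsilon\ge\|E(x)\|,
\]
where $t$ and $E$ do not depend on $i$. Hence the $f_i$ are convex. For $r=4m+3$, all of them equal $\frac{T+\varepsilon}2\|x\|^2$ near the boundary of $B(0,r)$, so $f$ is admissible.

\emph{Step 3.} On $B(x_j,\rho)$ the difference $f_i(x)-q_{\pi_j(i)}(x-x_j)$ does not depend on $i$, so it does not affect $\Delta(x,u)$. Also $\|(A+tI)u\|\ge\|Au\|$ when $A$ is positive semidefinite and $t\ge0$. Thus \eqref{jet2} gives
\[
\|\nabla^2f_\lambda(x)u\|\ge(1-2\varepsilon)\|u\|\qquad\text{for }\lambda\in\Delta(x,u).
\]
The same inequality is clear outside these balls. By Lemma \ref{lem:suff}, $\hat c(f)\le1/(1-2\varepsilon)$.

On the other hand, $\nabla^2f_i(x_j)=A_{\pi_j(i)}+\varepsilon I$. The upper left entry of $\nabla^2f_\lambda(x_j)$ is therefore at most $\lambda_j+2\varepsilon$. Choosing $j$ with $\lambda_j\le1/m$, we get $\mu(f_\lambda)\le1/m+2\varepsilon$. By \eqref{scalar},
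\[
\hat c(f_\lambda)\ge\frac{1-2\varepsilon}{1/m+2\varepsilon}\,\hat c(f),
\]
and the factor tends to $m$ as $\varepsilon\to0$.
\end{proof}

\section{Lower bounds: quadratic objectives}

We return to the global condition number, and let
\[
f_i(x)=\tfrac12\ip{A_ix}x-\ip{b_i}x
\]
with $A_i$ symmetric. If $f$ is admissible, every $A_i$ is positive definite, since otherwise a line of minimizers of $f_i$ would reach the boundary. Conversely, positive definite matrices give an admissible $f$ when $r$ is large. Put $x(\lambda)=A_\lambda^{-1}b_\lambda$. For small $p$,
\[
WE_f(p)=\{x(\lambda)+A_\lambda^{-1}p:\lambda\in\Delta_m\},\qquad c^*(f_\lambda)=1/\mu(A_\lambda).
\]

\begin{defn}
Let $G(m)$ be the supremum of $\min_\lambda c^*(f_\lambda)/c^*(f)$ over all admissible quadratic $f$ with $m$ objectives, in any number of variables and on any ball. For positive definite $d\times d$ matrices $Q_1,\dots,Q_k$ let
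\[
\gamma(Q_1,\dots,Q_k)=\frac{\min_{\|u\|=1}\max_j\ip{Q_ju}u}{\max_{\beta\in\Delta_k}\mu(Q_\beta)}.
\]
\end{defn}

The number $\gamma$ is the gap of the semidefinite relaxation for maximizing $\|u\|^2$ subject to $\ip{Q_ju}u\le1$. We prove the variant of the estimates of \cite{NRT} that we need. The standard facts on nets and Gaussian tails used in the proof can be found in \cite{Ver}.

\begin{lem}\label{lem:gap}
One always has $\gamma(Q_1,\dots,Q_k)\le\min\{d,\,2\ln k+2\}$. For every sufficiently large $m$ there are $k$ and $d$ with $k+d+2=m$, and positive definite $d\times d$ matrices with $\gamma(Q_1,\dots,Q_k)\ge2\ln m-10\ln\ln m$.
\end{lem}

\begin{proof}
Scale the matrices so that the denominator of $\gamma$ is $1$. By the minimax theorem there is a positive semidefinite $X$ with $\operatorname{tr}X=1$ and $\operatorname{tr}(Q_jX)\le1$ for all $j$. A top unit eigenvector $u$ of $X$ satisfies $\ip{Q_ju}u\le d$ for all $j$, so $\gamma\le d$.

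Next let $u$ be a centered Gaussian vector with covariance $X$. Each $\ip{Q_ju}u$ is distributed as $\sum_l\alpha_l\zeta_l^2$, where the $\zeta_l$ are standard normal, $\alpha_l\ge0$ and $\sum_l\alpha_l\le1$. By convexity and the bound $\mathbb P(\zeta_1^2>s)\le e^{-s/2}$, for $t\ge0$ we have
\[
\mathbb E(\ip{Q_ju}u-t)_+\le\mathbb E(\zeta_1^2-t)_+\le2e^{-t/2}.
\]
Thus $\gamma=\gamma\,\mathbb E\|u\|^2\le\mathbb E\max_j\ip{Q_ju}u\le t+2ke^{-t/2}$. Take $t=2\ln k$.

For the second statement put
\[
L=\ln m,\qquad d=\lceil L^3\rceil,\qquad k=m-d-2,\qquad a=\sqrt{2L-9\ln L},
\]
with $m$ so large that $k\ge m/2$. Let $\xi_1,\dots,\xi_k$ be independent standard Gaussian vectors in $\R^d$. With probability at least $1-1/m$, all their norms are at most $\sqrt d+2\sqrt L\le(1+2/L)\sqrt d$.

For a fixed unit vector $u$ we have $\mathbb P(\ip{\xi_j}u\ge a)\ge e^{-a^2/2}/(4a)\ge L^4/(6m)$. So $\max_j\ip{\xi_j}u<a$ with probability at most $e^{-L^4/12}$. The unit sphere has a $1/d$--net with at most $(3d)^d$ points, and $(3d)^de^{-L^4/12}\to0$. Hence, for large $m$, some realization satisfies both the norm bound and
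\[
\max_j\ip{\xi_j}u\ge a-2/\sqrt d\qquad\text{for every unit vector }u.
\]
Take $Q_j=\xi_j\xi_j^T+L^{-1}I$. Then $\mu(Q_\beta)\le d^{-1}\operatorname{tr}Q_\beta\le1+O(1/L)$ for all $\beta$. So $\gamma\ge a^2-O(1)$, which exceeds $2L-10\ln L$ for large $m$.
\end{proof}

\begin{prop}\label{prop:upper}
Every admissible quadratic $f$ satisfies
\[
\min_\lambda c^*(f_\lambda)\le\gamma(A_1,\dots,A_m)\,c^*(f).
\]
\end{prop}

\begin{proof}
Let $\|v\|=1$, and let $\lambda$ maximize $\ip v{x(\lambda)}$. For small $t>0$ the point $x(\lambda)+tA_\lambda^{-1}v$ belongs to $WE_f(tv)$, and its distance from $WE_f(0)$ is at least $t\ip{A_\lambda^{-1}v}v$. Hence
\[
c^*(f)\ge\ip{A_\lambda^{-1}v}v\ge\frac1{\ip{A_\lambda v}v}\ge\frac1{\max_i\ip{A_iv}v}.
\]
So the numerator of $\gamma$ is at least $1/c^*(f)$. Its denominator is $1/\min_\lambda c^*(f_\lambda)$.
\end{proof}

It is harder to show that this estimate is essentially attained. The proof above used one good weight for each $v$. An upper bound for $c^*(f)$ has to control all the stationary points of $\ip v{x(\cdot)}$ on the simplex.

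Let $\Phi:\Delta_m\to\R^d$ be the restriction of a $C^1$ map defined near $\Delta_m$. We call $(\lambda,v)\in\Delta_m\times\R^d$ a \emph{stationary pair} of $\Phi$ if
\[
\ip v{D\Phi(\lambda)(\lambda'-\lambda)}\le0\qquad\text{for all }\lambda'\in\Delta_m.
\]
For a continuous family $R_\lambda$ of $d\times d$ matrices put
\[
\kappa(\Phi,R)=\max\{\|R_\lambda v\|:\ \|v\|\le1,\ (\lambda,v)\text{ is a stationary pair of }\Phi\}.
\]
In this notation $R_\lambda$ need not be affine in $\lambda$. We write $Q^{-1}$ for the family $(Q_\lambda)^{-1}$, and similarly $A^{-1}$.

Limits of stationary pairs are stationary. So $\kappa$ is upper semicontinuous with respect to convergence of $\Phi$ in $C^1(\Delta_m)$ and uniform convergence of $R$. Here only derivatives along the simplex are involved.

The next lemma says that auxiliary variables allow us to prescribe the solution map almost at will, independently of the Hessians.

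\begin{lem}\label{lem:realize}
Let $Q_1,\dots,Q_m$ be positive definite $d\times d$ matrices, let $\Phi$ be as above, and let $\varepsilon>0$. There is an admissible quadratic $f$ with $m$ objectives such that
\[
c^*(f)\le\kappa(\Phi,Q^{-1})+\varepsilon\qquad\text{and}\qquad c^*(f_\lambda)\ge1/\mu(Q_\lambda)\quad\text{for all }\lambda\in\Delta_m.
\]
\end{lem}

\begin{proof}
\emph{Step 1.} Every admissible quadratic $f$ satisfies
\begin{equation}\label{kappa}
c^*(f)\le\kappa(x(\cdot),A^{-1}).
\end{equation}
Indeed, let $\bar x=x(\lambda)$ and $\lambda\in\Delta(\bar x,u)$, and put $v=-A_\lambda u$. Differentiating the identity $\nabla f_\lambda(x(\lambda))=0$ gives $A_\lambda Dx(\lambda)(\lambda'-\lambda)=-\nabla f_{\lambda'}(\bar x)$. Hence
\[
\ip v{Dx(\lambda)(\lambda'-\lambda)}=\ip u{\nabla f_{\lambda'}(\bar x)}\le\ip u{\nabla f_\lambda(\bar x)}=0.
\]
So $(\lambda,v)$ is stationary, and $\|u\|\le\kappa(x(\cdot),A^{-1})\|A_\lambda u\|$. Lemma \ref{lem:suff} and \eqref{localglobal} give \eqref{kappa}.

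\emph{Step 2.} The functions $\lambda\mapsto1/\ip a\lambda$, where $a$ has positive coordinates, span a dense subspace of $C^1(\Delta_m)$. Indeed, they depend smoothly on $a$, so their closed span contains their partial derivatives with respect to $a$. At $a=(1,\dots,1)$ these derivatives are, on $\Delta_m$, nonzero multiples of all the monomials in $\lambda$. Polynomials are dense in $C^1(\Delta_m)$.

By upper semicontinuity of $\kappa$, at the cost of $\varepsilon/2$ we may therefore assume that $\Phi(\lambda)=\sum_{l=1}^Nw_l/\ip{a_l}\lambda$ with $w_l\in\R^d$. Let $W$ be the matrix with columns $w_l$, let $D_i=\operatorname{diag}(a_{1i},\dots,a_{Ni})$, and let $\mathbf1=(1,\dots,1)\in\R^N$. Then $\Phi(\lambda)=WD_\lambda^{-1}\mathbf1$.

\emph{Step 3.} For $\tau>0$ and $(y,z)\in\R^d\times\R^N$ put
\[
f_i(y,z)=\tfrac12\ip{Q_i(y-\tau^{-1}Wz)}{y-\tau^{-1}Wz}+\tau^{-3}\bigl(\tfrac12\ip{D_iz}z-\tau\ip{\mathbf1}z\bigr).
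\]
The Hessians $A_i$ are positive definite, so $f$ is admissible on a large ball. Testing $A_\lambda$ on the vectors $(y,0)$ gives $\mu(A_\lambda)\le\mu(Q_\lambda)$, which is the second assertion.

The change of variable $y'=y-\tau^{-1}Wz$ separates the two terms of $f_\lambda$. It shows that
\[
x(\lambda)=\bigl(\Phi(\lambda),\ \tau D_\lambda^{-1}\mathbf1\bigr),\qquad
A_\lambda^{-1}=\begin{pmatrix}Q_\lambda^{-1}&0\\0&0\end{pmatrix}+\tau\begin{pmatrix}W\\ \tau I\end{pmatrix}D_\lambda^{-1}\begin{pmatrix}W^T&\tau I\end{pmatrix}.
\]
As $\tau\to0$, the map $x(\cdot)$ tends to $(\Phi,0)$ in $C^1(\Delta_m)$, and $A_\lambda^{-1}$ tends uniformly to $\operatorname{diag}(Q_\lambda^{-1},0)$. A pair $(\lambda,(v,v'))$ is stationary for $(\Phi,0)$ exactly when $(\lambda,v)$ is stationary for $\Phi$. So the value of $\kappa$ at the limit is $\kappa(\Phi,Q^{-1})$. By \eqref{kappa} and upper semicontinuity, the first assertion holds for small $\tau$.
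\end{proof}

We now construct a map $\Phi$ that has only good stationary pairs. We add $d+1$ weights that record the direction $v$, and one further weight that rules out the unwanted stationary points.

\begin{lem}\label{lem:design}
Let $Q_1,\dots,Q_k$ be positive definite $d\times d$ matrices with $\max_j\ip{Q_ju}u\ge\|u\|^2$ for all $u$. Put $m=k+d+2$ and $Q_j=Q_1$ for $k<j\le m$. For every $\varepsilon>0$ there is a $C^1$ map $\Phi$, defined near $\Delta_m$ and with values in $\R^d$, such that $\kappa(\Phi,Q^{-1})\le1+\varepsilon$.
\end{lem}

\begin{proof}
\emph{Step 1.} For a unit vector $v$, let $u(v)$ be the minimizer of the strongly convex function $\frac12\max_j\ip{Q_ju}u-\ip vu$. It depends continuously on $v$. Put
\[
\Lambda(v)=\{\beta\in\Delta_k:Q_\beta u(v)=v\}.
\]
These sets are convex, and $\Lambda$ has closed graph. By the optimality condition, $\Lambda(v)$ contains a weight supported on the indices where the maximum is attained. Hence
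\[
\|u(v)\|^2\le\max_j\ip{Q_ju(v)}{u(v)}=\ip v{u(v)},
\]
and so $\|Q_\beta^{-1}v\|=\|u(v)\|\le1$ for every $\beta\in\Lambda(v)$.

Let $z_1,\dots,z_{d+1}$ be the vertices of a simplex containing the unit ball of $\R^d$, and let $\alpha(v)\in\Delta_{d+1}$ be the barycentric coordinates of $v$. For $0<\eta<1$ put
\[
\Gamma_v=\{((1-\eta)\beta,\ \eta\alpha(v),\ 0):\beta\in\Lambda(v)\},\qquad\Gamma=\bigcup_{\|v\|=1}\Gamma_v\subset\Delta_m.
\]
Each $\Gamma_v$ is nonempty and convex, and $\Gamma$ is compact. On $\Gamma_v$ we have $Q_\lambda=(1-\eta)Q_\beta+\eta Q_1$. So we can fix $\eta$ so small that
\begin{equation}\label{good}
\|Q_\lambda^{-1}v\|\le1+\varepsilon/2\qquad\text{for all unit vectors $v$ and all }\lambda\in\Gamma_v.
\end{equation}
The linear map $s(\lambda)=\eta^{-1}\sum_{l=1}^{d+1}\lambda_{k+l}z_l$ equals $v$ on $\Gamma_v$, and $s(e_m)=0$.

\emph{Step 2.} Consider the closed convex cone $K=\R_+\operatorname{conv}\Gamma+\R e_m$. For $M>0$, define on the half-space $\{\sum_i\lambda_i>0\}$
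\[
\psi(\lambda)=\Bigl(\bigl(\textstyle\sum_i\lambda_i\bigr)^2+M\,d(\lambda,K)^2\Bigr)^{1/2},\qquad\Phi_M(\lambda)=\frac{s(\lambda)}{\psi(\lambda)}.
\]
The function $\psi$ is $C^1$, convex and positively homogeneous, so $\ip{\nabla\psi(\lambda)}{\lambda'}\le\psi(\lambda')$. It equals $1$ on $\Gamma$. Moreover $\ip{\nabla\psi(\lambda)}{e_m}>0$, because $d(\cdot,K)$ is invariant under translation along $e_m$.

Let $(\lambda,v)$ be a stationary pair of $\Phi_M$ with $\|v\|=1$, and put $\theta=\ip v{\Phi_M(\lambda)}$. By homogeneity $D\Phi_M(\lambda)\lambda=0$, so stationarity reads
\[
\ip v{s(\lambda')}\le\theta\,\ip{\nabla\psi(\lambda)}{\lambda'}\qquad\text{for all }\lambda'\in\Delta_m.
\]
Taking $\lambda'=e_m$ gives $\theta\ge0$. Taking $\lambda'\in\Gamma_v$ then gives $1\le\theta\psi(\lambda')=\theta$. In other words,
\begin{equation}\label{penalty}
\ip v{s(\lambda)}\ge\bigl(1+M\,d(\lambda,K)^2\bigr)^{1/2}.
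\end{equation}

\emph{Step 3.} Let $(\lambda,v)$ be a limit of such stationary pairs as $M\to+\infty$. Since $s$ is bounded on $\Delta_m$, \eqref{penalty} gives $\ip v{s(\lambda)}\ge1$ and
\[
\lambda\in K\cap\Delta_m=\operatorname{conv}(\Gamma\cup\{e_m\}).
\]
On $\Gamma\cup\{e_m\}$ we have $\ip v{s(\cdot)}\le1$, with equality only on $\Gamma_v$. Hence $\lambda\in\operatorname{conv}\Gamma_v=\Gamma_v$. By \eqref{good} and compactness, $\kappa(\Phi_M,Q^{-1})\le1+\varepsilon$ for large $M$.
\end{proof}

Our main result now follows.

\begin{thm}\label{thm:quadratic}
\leavevmode
\begin{itemize}
\item[i)] Every admissible quadratic $f$ with $m$ objectives and $n$ variables satisfies
\[
c^*(f)\ \ge\ \frac{\min_\lambda c^*(f_\lambda)}{\min\{n,\ 2\ln m+2\}}.
\]
\item[ii)] For all positive definite $d\times d$ matrices $Q_1,\dots,Q_k$, one has
\[
G(k+d+2)\ge\gamma(Q_1,\dots,Q_k).
\]
\item[iii)] For all sufficiently large $m$,
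\[
2\ln m-10\ln\ln m\le G(m)\le2\ln m+2.
\]
\end{itemize}
\end{thm}

\begin{proof}
Statement i) follows from Proposition \ref{prop:upper} and Lemma \ref{lem:gap}.

For ii), scale the matrices so that the numerator of $\gamma$ is $1$, and fix $\varepsilon>0$. Lemmas \ref{lem:design} and \ref{lem:realize} give an admissible quadratic $f$ with $k+d+2$ objectives such that $c^*(f)\le1+2\varepsilon$ and $c^*(f_\lambda)\ge1/\mu(Q_\lambda)$ for all $\lambda$. The added matrices are copies of $Q_1$, so
\[
\min_\lambda c^*(f_\lambda)\ge\frac1{\max_{\beta\in\Delta_k}\mu(Q_\beta)}=\gamma(Q_1,\dots,Q_k).
\]
Let $\varepsilon\to0$.

Statement iii) follows from i), ii) and Lemma \ref{lem:gap}.
\end{proof}

\section{Conclusions}

We have determined to what extent the strong convexity assumption of \cite{BMMP} is necessary for well--conditioning of admissible problems. With two objectives, a well--conditioned problem always has a weighted sum that is conditioned at least as well. With $m\ge3$ objectives, the best weighted sum can be worse by an infinite factor in general. The worst factor is $m$ for the uniform condition number, and $(2+o(1))\ln m$ for quadratic objectives.

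Two questions on the quadratic case remain open. First, the construction in Lemma \ref{lem:realize} gives no explicit bound on the number of variables, and we do not know how many are needed. Second, we do not know the least $m$ with $G(m)>1$. Proposition \ref{prop:two} gives $G(2)=1$. Theorem \ref{thm:quadratic} ii), applied to small positive definite perturbations of the projections onto three equiangular lines in the plane, gives $G(7)\ge3/2$.

\end{document}
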